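\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ro}{\mathcal{R}_{\mathrm{obl}}}
\newcommand{\Ra}{\mathcal{R}_{\mathrm{ad}}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\step}[2]{\medskip\par\noindent\textit{Step #1: #2.}\ }

\title{Heavy-Tail Considerations in Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret guarantees for linear contextual bandits usually rest on sub-Gaussian noise, which many outcomes of practical interest violate. We study the model of Dimakopoulou, Zhou, Athey and Imbens, in which each of $K$ arms has its own coefficient vector in $\R^d$, and assume only that rewards have a bounded moment of order $p\in(1,2]$. Let $q=p/(p-1)$. For all sufficiently long horizons $T$, we show that the minimax regret is, up to logarithmic factors,
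\[
(dK)^{1/q}\,T^{1/p}\,\min\{K^{1/q},\sqrt d\}^{1-2/q}
\]
for iid or oblivious contexts, and $(dK)^{1/q}T^{1/p}\min\{K^{1/(q+2)},\sqrt d\}$ for adaptive contexts. At $p=2$ the first rate is the familiar $\sqrt{dKT}$. For $p<2$ our results improve both the previous upper bounds and the previous lower bounds by polynomial factors. The optimal algorithm can take exponential time. For oblivious contexts, we also give a polynomial-time variant that improves on earlier bounds and is optimal in $d$ and $T$ for every fixed $K$.
\end{abstract}

\section{Introduction}

A contextual bandit assigns treatments to individuals who arrive one at a time, and learns from their outcomes which treatment suits whom. A common design fits one linear outcome model per treatment and explores by optimism or by posterior sampling \cite{li,agrawal}. Dimakopoulou, Zhou, Athey and Imbens \cite{source} added inverse propensity weights to these regressions. With $K$ arms, $d$ features and sub-Gaussian noise, their Theorem~1 states regret $\tilde O(d\sqrt{KT^{1+\epsilon}/\epsilon})$ for balanced Thompson sampling and $\tilde O(\sqrt{dKT})$ for balanced UCB.

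In many applications the outcome is revenue, medical spending or time on a platform, and rare large values carry much of its mean. Truncating such outcomes controls their variance but biases them, and the bias need not be linear in the context. A regression can then concentrate a small bias into a large error on a few contexts. This matters when there are many arms: if each model fails on its own $1/K$ fraction of the contexts, every assignment can be wrong.

We determine the cost of this problem. We replace sub-Gaussian noise by a bound on the $p$-th moment, $1<p\le2$, so the variance may be infinite. With $q=p/(p-1)$, define
\begin{align*}
\Ro&=(dK)^{1/q}\,T^{1/p}\,\min\{K^{1/q},\sqrt d\}^{1-2/q},\\
\Ra&=(dK)^{1/q}\,T^{1/p}\,\min\{K^{1/(q+2)},\sqrt d\}.
\end{align*}
Our algorithm, \emph{balanced truncated elimination} (BTE), has regret $\tilde O(\Ro)$ for oblivious contexts and $\tilde O(\Ra)$ for adaptive contexts, with high probability. We prove matching lower bounds in both cases.

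Bubeck, Cesa-Bianchi and Lugosi \cite{bubeck} found the rate $K^{1/q}T^{1/p}$ for heavy-tailed bandits without contexts. The literature on linear models, starting with \cite{medina}, uses a single parameter in $\R^D$, which covers our model with $D=dK$. For changing action sets it gives $\tilde O(DT^{1/p})$ \cite{shao,huang}, and for a fixed action set $\tilde O(D^{1/2+1/q}T^{1/p})$ \cite{tajdini}. The closest result is that of Xue, Wang, Wang and Zhang \cite{xue}. For finitely many arms and oblivious contexts, they prove an upper bound $\tilde O(\sqrt D\,T^{1/p})$ and a lower bound $\Omega(D^{1/q}T^{1/p})$. Neither is the right rate in our model. For example, when $p=3/2$ and $d\ge K$, their bounds read $d^{1/2}K^{1/2}T^{2/3}$ and $d^{1/3}K^{1/3}T^{2/3}$, while
\[
\Ro=d^{1/3}K^{4/9}T^{2/3}\qquad\text{and}\qquad \Ra=d^{1/3}K^{8/15}T^{2/3}.
\]
To our knowledge, ours are the first bounds for $p<2$ that match in all of $d$, $K$ and $T$.

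We build on several earlier ideas. Elimination in independent layers comes from \cite{auer,chu}, truncation of the terms of a least-squares prediction from \cite{shao,xue}, and down-weighting of high-leverage observations from \cite{he,huang}. Jin \cite{jin} recently showed that adaptive contexts cost a factor $K^{1/4}$ under Gaussian noise in the shared-parameter model with $K\le D$. We use the repair sequences of that paper, and our adaptive lower bound follows its idea of correlating a context with the learner's residual uncertainty. Our way of combining repaired models is an online form of disagreement-based regression \cite{amortila}, implemented by defensive forecasting \cite{vovk}. The amplification of a uniform bias by $\sqrt d$ or $\sqrt K$, and the use of nearly orthogonal vectors in lower bounds, are known from work on misspecification \cite{du,lattimore,foster,takemura}. The main new ingredients are a pair of different truncation levels, one for fitting the models and one for correcting them, and lower bounds showing that the resulting trade-off cannot be improved.

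\section{Methodological Designs for Heavy-Tailed Rewards}

In round $t=1,\dots,T$ the learner sees a context $x_t\in\R^d$, pulls an arm $a_t\in\mathcal A=\{1,\dots,K\}$ and observes $r_t(a_t)$. Arm $a$ has mean reward $\mu_t(a)=x_t^\top\theta_a$. We take $K,T\ge2$ and write $[y]_M=\max\{-M,\min\{M,y\}\}$, $y_+=\max\{y,0\}$ and $\|x\|_A^2=x^\top Ax$.

Given $\delta\in(0,1)$, let $\Lambda=4\log(2dKT/\delta)$, so that $\Lambda>8$. BTE has two tunings:
\begin{align*}
\text{oblivious:}\quad&h=\min\{K^{1/q},8\sqrt{d\Lambda}\},&H&=h^{q-2};\\
\text{adaptive:}\quad&h=\min\{K^{1/(q+2)},8\sqrt{d\Lambda}\},&H&=h^{q}.
\end{align*}
It works with levels $\ell=0,\dots,L$ of accuracy $\tau_\ell=2^{-\ell}$, where $L$ is the largest integer such that
\begin{equation}\label{eq:L}
\tau_L^q\,T\ge 2dKH\Lambda^2.
\end{equation}
If this integer is negative, our bounds are trivial and the learner may play arbitrarily. Set
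\[
\pi_\ell=\frac{\tau_L}{2K\tau_\ell},\quad n_\ell=\pi_\ell T,\quad \omega_\ell^2=\frac{d\Lambda}{n_\ell},\quad
\beta=\frac{\tau_L}{h},\quad B=\beta^{1-q},\quad M_\ell=\tau_\ell^{1-q}.
\]
Here $\pi_\ell$ is a propensity, $n_\ell$ a sample budget per arm and $\omega_\ell$ a width threshold. The two truncation levels are $B$ and $M_\ell\le B$.

\subsection{Model Estimation}

For each level $\ell$ and arm $a$ we keep a set $\Psi$ of stored rounds, initially empty, and the matrix $V=I+\sum_{s\in\Psi}\tilde x_s\tilde x_s^\top$. Both are taken at the start of the current round, and we suppress the indices $\ell,a$ when they are clear. Define
\[
w_{t,\ell}(a)=\|x_t\|_{V^{-1}},\quad \kappa_t=\min\{1,\omega_\ell/w_{t,\ell}(a)\},\quad
\tilde x_t=\kappa_tx_t,\quad \tilde y_t=\kappa_t[r_t(a)]_B .
\]
Storing round $t$ adds $(\tilde x_t,\tilde y_t)$ to this regression. With $c_s=x_t^\top V^{-1}\tilde x_s$, the initial estimate is
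\[
\hat\mu_t(a)=\sum_{s\in\Psi}[c_s\tilde y_s]_{\tau_\ell/\Lambda}\ \ \text{(oblivious)},\qquad
\hat\mu_t(a)=\sum_{s\in\Psi}c_s\tilde y_s\ \ \text{(adaptive)}.
\]

\subsection{Balancing the Repaired Models}

Let $\rho=\lfloor 50d\Lambda/h^2\rfloor$, and let $\Xi$ be the set of integer arrays $\xi=(\xi_{s,a})_{s\le T,a\in\mathcal A}$ with $\sum_{s,a}|\xi_{s,a}|\le K\rho$. At level $\ell$, each $\xi$ defines a repaired prediction
\[
f_t^\xi(a)=\Big[\hat\mu_t(a)-\frac{\tau_\ell}{\omega_\ell^2}\,x_t^\top V^{-1}\sum_{s\le t}\xi_{s,a}\tilde x_s\Big]_1
\]
and carries a weight $W^\xi$, initially $1$. Each level has its own weights. Let $\psi(y)=\sign(y)\min\{1,(|y|-7)_+\}$. The \emph{balanced estimate} $m_{t,\ell}(a)$ is the smallest $m\in[-1,1]$ with
\begin{equation}\label{eq:balance}
\sum_{\xi\in\Xi}W^\xi g^\xi=0,\qquad\text{where } g^\xi=\psi\big((f_t^\xi(a)-m)/\tau_\ell\big).
\end{equation}
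A root exists because the sum is continuous in $m$, nonnegative at $-1$ and nonpositive at $1$. The estimate thus balances the weight of the models lying well above it against that of the models lying well below it. A \emph{balancing observation} of arm $a$ at level $\ell$ updates the weights by
\begin{equation}\label{eq:update}
W^\xi\leftarrow W^\xi\Big(1+\frac{g^\xi\,([r_t(a)]_{M_\ell}-m_{t,\ell}(a))}{8M_\ell}\Big).
\end{equation}

\subsection{Treatment Assignment Rule}

Algorithm~\ref{alg} eliminates arms level by level until it meets an arm whose width is too large. Balancing observations are collected with the same propensity $\pi_\ell$ on every context where a level-$\ell$ estimate is used. They are therefore representative of those contexts by design.

\begin{algorithm}[ht]
\caption{Balanced Truncated Elimination}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Observe $x_t$. Set $A_0\gets\mathcal A$ and $\ell\gets0$.
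\While{$\ell\le L$ and $w_{t,\ell}(a)\le\omega_\ell$ for all $a\in A_\ell$}\Comment{level $\ell$ is \emph{live}}
\State $A_{\ell+1}\gets\{a\in A_\ell: m_{t,\ell}(a)\ge\max_{a'\in A_\ell}m_{t,\ell}(a')-26\tau_\ell\}$
\State $\ell\gets\ell+1$
\EndWhile
\State Draw an independent label, equal to each pair $(j,a)\in\{0,\dots,L\}\times\mathcal A$ with probability $\pi_j$, and empty otherwise. (Note that $K\sum_j\pi_j<1$.)
\If{the label is $(j,a)$ with $j<\ell$}
\State If $a\in A_j$, pull $a$ and apply \eqref{eq:update} at level $j$.
\State Otherwise pull the first arm of $A_j$ and discard the reward.
\ElsIf{$\ell\le L$}
\State Pull the first $a\in A_\ell$ with $w_{t,\ell}(a)>\omega_\ell$ and store the round for $(\ell,a)$.
\Else
\State Pull the first arm of $A_{L+1}$ and discard the reward.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{The Effects of Heavy Tails}

\subsection{A Stylized Example}

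The following informal calculation explains the rate $\Ro$; the Appendix makes it rigorous. Suppose that each of $N$ contexts has one good arm, with advantage $\Delta$. Orthogonal contexts allow only $N=d$. Nearly orthogonal contexts allow $N\approx dK/h^2$, but perturb all mean rewards by about $\Delta/h$, and these perturbations carry information about the good arms.

Under a $p$-th moment bound, a mean of size $u$ can come from a payment made with probability $u^q$. Direct search therefore misses most good arms while $T\Delta^q\lesssim NK$, and the perturbations reveal little while $T(\Delta/h)^q\lesssim N$. Both constraints bind at $h=K^{1/q}$, which gives $T\Delta^q\approx dKh^{q-2}$. The extra contexts make no difference when $q=2$, but make the problem polynomially harder when $q>2$.

\subsection{Theoretical Guarantee}

Let $\F_{t-1}$ be generated by the first $t-1$ rounds, including the learner's coins, and by $x_t$. The learner's coins in round $t$ are independent of $\F_{t-1}$ and of the reward vector $r_t$.

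\begin{assumption}\label{a1}
\textbf{Linear Means:} $\E[r_t(a)\mid\F_{t-1}]=x_t^\top\theta_a$, with $\|x_t\|_2\le1$ and $\|\theta_a\|_2\le1$, for all $t$ and $a$.
\end{assumption}

\begin{definition}
The regret is $R(T)=\sum_{t=1}^T(\max_a\mu_t(a)-\mu_t(a_t))$.
\end{definition}

\begin{definition}
An environment is \emph{oblivious} if the contexts are drawn before play begins and, given the contexts, the reward vectors are independent with laws fixed in advance. This includes iid data. In an \emph{adaptive} environment, contexts and reward laws may depend on the past. In both cases they may depend on the $\theta_a$.
\end{definition}

\begin{assumption}\label{a2}
\textbf{Bounded Moment:} For a known $p\in(1,2]$, $\E[|r_t(a)|^p\mid\F_{t-1}]\le1$ for all $t$ and $a$.
\end{assumption}

\begin{remark}
In an oblivious environment both assumptions are read conditionally on the whole context sequence. The assumptions of \cite{source} imply ours with $p=2$, after rescaling the rewards by a constant. Although \cite{source} allows adaptive contexts, the proof of its $\sqrt{dKT}$ bound uses the construction of \cite{chu}, which requires an oblivious environment.
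\end{remark}

Below, $C$ and $c$ are positive absolute constants. In particular, they do not depend on $p$.

\begin{theorem}\label{upper}
Under Assumptions~\ref{a1} and~\ref{a2}:
\begin{enumerate}
\item In every adaptive environment, BTE with the adaptive tuning satisfies $R(T)\le C\Lambda^{5/2}\Ra$ with probability at least $1-\delta$.
\item In every oblivious environment, BTE with the oblivious tuning satisfies $R(T)\le C\Lambda^{5/2}\Ro$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{lower}
For every algorithm, there are environments satisfying Assumptions~\ref{a1} and~\ref{a2} as follows.
\begin{enumerate}
\item If $\Ra\le T/\sqrt d$, an adaptive environment with $\E R(T)\ge c\,\Ra/\log(2dK)$.
\item If $\Ro\le T/\sqrt d$, an iid environment with $\E R(T)\ge c\,\Ro/\log(2dK)$.
\end{enumerate}
\end{theorem}

Both conditions hold for all large $T$. The proofs are in the Appendix.

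\begin{remark}
At $p=2$, Theorem~\ref{upper} gives $\sqrt{dKT}\min\{K^{1/4},\sqrt d\}$ and $\sqrt{dKT}$. It thus attains or improves both rates of \cite{source} with finite variance only. For Gaussian noise the factor $K^{1/4}$ is due to \cite{jin}.

For $p<2$, the branches with $\sqrt d$ need no repairs. They reflect the gain from fitting the arms separately, and our contribution there is mainly the lower bound. The branches with a power of $K$ require the balancing step. When $d\ge K^{2/q}$,
\[
\Ro=d^{1/q}K^{2/(pq)}T^{1/p}.
\]
This is smaller than the upper bound of \cite{xue} by the factor $d^{1/2-1/q}K^{2(1/2-1/q)^2}$, and larger than their lower bound by the factor $K^{(q-2)/q^2}$. Since our model embeds in theirs, the rate $D^{1/q}T^{1/p}$ is unattainable in general, even up to logarithmic factors.
\end{remark}

\section{Computational Considerations}\label{sec:fast}

The set $\Xi$ can be exponentially large. There are two ways to avoid it. First, setting $h=8\sqrt{d\Lambda}$ in either tuning gives $\rho=0$, so $\Xi$ has one element. Second, in an oblivious environment the regression can do the balancing itself. In this \emph{pooled} variant we set $h=\sqrt K$, $H=h^{q-2}$ and $m_{t,\ell}(a)=[\hat\mu_t(a)]_1$. Each balancing observation is stored in the regression of its level and arm, in place of the update \eqref{eq:update}. Both variants use $\mathrm{poly}(d,K,T)$ arithmetic operations.

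\begin{theorem}\label{fast}
Under Assumptions~\ref{a1} and~\ref{a2}, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item In an adaptive environment, the first variant has $R(T)\le C\Lambda^{5/2}(dK)^{1/q}T^{1/p}\sqrt d$.
\item In an oblivious environment, using the first variant if $d<K$ and the pooled variant otherwise gives
\[
R(T)\le C\Lambda^{5/2}(dK)^{1/q}\,T^{1/p}\min\{d,K\}^{1/2-1/q}.
\]
\end{enumerate}
\end{theorem}

The second bound improves on \cite{xue} by the factor $\max\{d,K\}^{1/2-1/q}$. It is optimal up to logarithms when $K$ is bounded, when $d\le K^{2/q}$, and when $p=2$.

\section{Closing Remarks}

Heavy tails change the dependence of regret on the number of arms in a way that has no counterpart without contexts. We found this dependence, up to logarithms, for iid, oblivious and adaptive contexts. Our guarantees concern a new algorithm, and we make no claim about the two algorithms of \cite{source} under heavy tails. BTE needs to know $p$ and the moment bound, and the lower bounds do not cover short horizons. We do not know whether the optimal rates can be attained in polynomial time for all $d$ and $K$.

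\appendix
\section{Regret Bound Proofs}

\subsection{Auxiliary Results}

We use three standard facts, together with the identities $(p-1)(q-1)=1$, $p(q-1)=q$ and $q(p-1)=p$. The first fact is a form of Freedman's inequality.

\begin{lemma}\label{freedman}
Let $(Z_s)$ be a finite adapted sequence with $|Z_s|\le u$, and let $\E_s$ denote expectation given the past. With probability at least $1-e^{-y}$,
\[
\textstyle\sum_s Z_s\le\sum_s\E_sZ_s+u^{-1}\sum_s\E_sZ_s^2+uy .
\]
If also $Z_s\ge0$, the right side is at most $2\sum_s\E_sZ_s+uy$.
\end{lemma}
\begin{proof}
Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E_se^{Z_s/u}\le\exp(\E_sZ_s/u+\E_sZ_s^2/u^2)$. Apply Markov's inequality to the resulting supermartingale.
\end{proof}

\begin{lemma}\label{trunc}
If $\E|r|^p\le1$, $0<u\le1$ and $M=u^{1-q}$, then $|\E[r]_M-\E r|\le u$ and $\E([r]_M^2)\le uM$.
\end{lemma}
\begin{proof}
Use $|r-[r]_M|\le|r|^pM^{1-p}$, $[r]_M^2\le|r|^pM^{2-p}$ and $M^{1-p}=u$.
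\end{proof}

The last fact follows from the matrix determinant lemma and the Sherman--Morrison formula.

\begin{lemma}\label{rankone}
Let $V\succ0$, $w=\|x\|_{V^{-1}}$ and $b=x^\top V^{-1}v$. Then $\det(V+xx^\top)=(1+w^2)\det V$, and for $\zeta\in\R$,
\[
\|v+\zeta x\|^2_{(V+xx^\top)^{-1}}-\|v\|^2_{V^{-1}}
=\frac{w^2\zeta^2+2\zeta b-b^2}{1+w^2}=\zeta^2-\frac{(\zeta-b)^2}{1+w^2}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{upper}}

In Steps 1--4 we fix a level $\ell$ and drop its index. Call $(t,a)$ \emph{live} if level $\ell$ is live in round $t$ and $a\in A_\ell$. By \eqref{eq:L}, $\omega^2\le\tau_L^{q-1}\tau/(H\Lambda)$. Hence $\omega\le\tau\le1$ and $n\ge\Lambda$. We also have $\beta\le\tau/h$, and
\begin{equation}\label{eq:par}
\beta B\omega^2\le\tau^2/\Lambda\ \ \text{(oblivious)},\qquad B\omega^2\le\tau/(h\Lambda)\ \ \text{(adaptive)}.
\end{equation}

\step{1}{Counting stored observations}
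A stored context has $\|\tilde x_t\|_{V^{-1}}=\omega$, so it multiplies $\det V$ by $1+\omega^2\ge e^{\omega^2/2}$. Since $\det V\le(1+T)^d\le e^{d\Lambda/2}$, each arm has at most $d\Lambda/\omega^2=n$ stored rounds.

\step{2}{Concentration of the initial estimates}
For a round $s$ stored for arm $a$, let
\[
\zeta_s=\kappa_s\big(\E[r_s(a)]_B-\mu_s(a)\big)\ \ \text{(oblivious)},\qquad
\zeta_s=\tilde y_s-\tilde x_s^\top\theta_a\ \ \text{(adaptive)},
\]
where the contexts are treated as fixed in the oblivious case. Put $S=\sum_{s\in\Psi}\zeta_s\tilde x_s$. We claim that for every live $(t,a)$,
\begin{equation}\label{eq:initial}
|\hat\mu_t(a)-\mu_t(a)-x_t^\top V^{-1}S|\le4\tau ,
\end{equation}
except with total probability $2KTe^{-\Lambda}$. We start from the identity
\begin{equation}\label{eq:identity}
\sum_{s\in\Psi}c_s(\tilde x_s^\top\theta_a+\zeta_s)=\mu_t(a)-x_t^\top V^{-1}\theta_a+x_t^\top V^{-1}S,
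\end{equation}
in which $|x_t^\top V^{-1}\theta_a|\le\omega\le\tau$. In the adaptive case the left side is $\hat\mu_t(a)$, and the claim follows.

In the oblivious case, give each level its own independent copy of the table of rewards. This does not change the law of the run, because each reward is used by at most one level, chosen before the reward is seen. Whether level $j$ uses a round, and with which arm, is determined by the label, the estimates at levels below $j$, and the widths at levels up to $j$. By induction on $t$, the labels and the tables of the levels below $\ell$ therefore determine the stored rounds, the factors $\kappa_s$ and the live pairs of level $\ell$. Condition on these labels and tables.

For a live $(t,a)$, the $c_s$ are now fixed and $\sum_sc_s^2\le\|x_t\|_{V^{-1}}^2\le\omega^2$. The $\tilde y_s$ are independent, and the left side of \eqref{eq:identity} is $\sum_s\E(c_s\tilde y_s)$. Lemma~\ref{trunc} and \eqref{eq:par} give $\sum_s\E(c_s\tilde y_s)^2\le\tau^2/\Lambda$. Let $u=\tau/\Lambda$. Since $|z-[z]_u|\le z^2/u$, truncating the terms at $u$ changes the expected sum by at most $\tau$. By Lemma~\ref{freedman}, applied with both signs, the truncated sum is within $2\tau$ of its expectation except with probability $2e^{-\Lambda}$. A union bound proves \eqref{eq:initial}.

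\step{3}{Existence of an accurate repaired model}
We construct an array $\xi^*$, for the analysis only. For arm $a$, maintain
\[
v=S-\frac{\tau}{\omega^2}\sum_{s\le t}\xi^*_{s,a}\tilde x_s,\qquad P=\|v\|_{V^{-1}}^2 .
\]
At the start of round $t$, set $\xi^*_{t,a}=0$. While $b_t=\tilde x_t^\top V^{-1}v$ satisfies $|b_t|>\tau$, add $\sign(b_t)$ to $\xi^*_{t,a}$ and recompute $b_t$. Each such repair changes $P$ by
\[
-\frac{2\tau|b_t|}{\omega^2}+\frac{\tau^2}{\omega^4}\|\tilde x_t\|^2_{V^{-1}}\le-\frac{\tau^2}{\omega^2}.
\]
The loop therefore ends, with $|b_t|\le\tau$. Since $P$ starts at zero and stays nonnegative, the number of repairs for arm $a$ is at most $\omega^2Q/\tau^2$, where $Q$ is the total change of $P$ caused by storing rounds.

In the oblivious case $|\zeta_s|\le\beta$, so Lemma~\ref{rankone} and Step~1 give $Q\le n\beta^2$. There are at most $d\Lambda/h^2$ repairs.

In the adaptive case, Lemma~\ref{rankone} gives
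\[
(1+\omega^2)Q=\sum_{s\in\Psi}(\omega^2\zeta_s^2+2\zeta_sb_s-b_s^2).
\]
Let $\E_s$ condition on $\F_{s-1}$ and the label of round $s$. These determine $b_s$ and whether $s$ is stored. By Lemma~\ref{trunc}, $|\E_s\zeta_s|\le\beta$ and $\E_s\zeta_s^2\le\beta B+\beta^2\le2\beta B$. Also $|\zeta_s|\le2B$. Apply Lemma~\ref{freedman} with $u=4\omega^2B^2$ and then with $u=16B\tau$. Except with probability $2e^{-\Lambda}$,
\begin{align*}
\sum_s\omega^2\zeta_s^2&\le4n\omega^2\beta B+4\omega^2B^2\Lambda,\\
\sum_s2\zeta_sb_s&\le\sum_s\big(2\beta|b_s|+\tfrac12b_s^2\big)+16B\tau\Lambda\le2n\beta^2+\sum_sb_s^2+16B\tau\Lambda .
\end{align*}
Using $n\omega^2=d\Lambda$, $\beta\le\tau/h$ and \eqref{eq:par}, we obtain
\[
\frac{\omega^2Q}{\tau^2}\le\frac{4d+1+2d\Lambda+16h}{h^2}\le\frac{50d\Lambda}{h^2},
\]
where the last step uses $h\le8\sqrt{d\Lambda}$ and $\Lambda>8$.

In both cases each arm needs at most $\rho$ repairs, so $\xi^*\in\Xi$. At a live pair $\tilde x_t=x_t$, so \eqref{eq:initial} and $|b_t|\le\tau$ yield
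\begin{equation}\label{eq:accurate}
|f_t^{\xi^*}(a)-\mu_t(a)|\le5\tau\quad\text{for every live }(t,a).
\end{equation}
Finally, either $\rho=0$ or $K=Hh^2$. Hence $K\rho\le50d\Lambda H$, and
\begin{equation}\label{eq:size}
\log|\Xi|\le K\rho\log(2KT+1)\le50dH\Lambda^2 .
\end{equation}

\step{4}{Errors of the balanced estimates}
Let $e_t(a)=|m_t(a)-\mu_t(a)|$ and
\[
\chi_t=\sum_{a:\,(t,a)\text{ live}}(e_t(a)-13\tau)_+ .
\]
Take a live pair and any $\xi$ with $|f_t^\xi(a)-\mu_t(a)|\le5\tau$. Write $g=g^\xi$, $e=e_t(a)$, $m=m_t(a)$, $y=[r_t(a)]_M$ and $Z=g(y-m)/(8M)$, so that $|Z|\le1/4$. Let $\eta=\E y-m$, with expectations conditional on $\F_{t-1}$. Then $|\eta|\le2$, and by Lemma~\ref{trunc},
\[
\E(y-m)^2\le\tau M+\eta^2\le M(\tau+2|\eta|).
\]
If $g\ne0$, then $|f_t^\xi(a)-m|>7\tau$, so $\mu_t(a)-m$ has the sign of $g$ and $e>2\tau$. Thus $\eta$ also has the sign of $g$, and $|\eta|\ge e-\tau$. If $e\ge13\tau$, then $|g|=1$. Using $(1+Z)^{-1}\le1-Z+2Z^2$, we get in all cases
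\[
\E\frac1{1+Z}\le1-\frac{|g|(2|\eta|-\tau)}{32M}\le1-\frac{(e-13\tau)_+}{16M}.
\]
Each live pair gives a balancing observation with probability $\pi$, and within a round these events are disjoint. Let $W_t^\xi$ be the weight after round $t$. For each fixed $\xi$, the process
\[
\frac1{W_t^\xi}\exp\Big(\frac{\pi}{16M}\sum_{s\le t}\chi_s\Big),
\]
stopped just before the first round in which $\xi$ errs by more than $5\tau$ on a live pair, is therefore a nonnegative supermartingale starting at $1$. Except with probability $e^{-\Lambda}$, its final value is at most $|\Xi|e^\Lambda$ for every $\xi\in\Xi$.

By \eqref{eq:accurate}, the process for $\xi^*$ is never stopped. By \eqref{eq:balance}, the update \eqref{eq:update} preserves the sum of the positive weights, so $W_T^{\xi^*}\le|\Xi|$. Now $M/\pi=2K\tau^{2-q}/\tau_L\le2K\tau_L^{1-q}$. Together with \eqref{eq:size} and \eqref{eq:L}, this gives
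\begin{equation}\label{eq:chi}
\sum_{t=1}^T\chi_t\le\frac{16M}{\pi}(2\log|\Xi|+\Lambda)\le3232\,dKH\Lambda^2\tau_L^{1-q}\le1616\,\tau_LT.
\end{equation}

\step{5}{Bounding the regret}
We restore the level index. Suppose level $j$ is live in round $t$, and let $\mu_j^*=\max_{a\in A_j}\mu_t(a)$. Every estimate on $A_j$ errs by at most $13\tau_j+\chi_{t,j}$. Hence every arm of $A_{j+1}$ has mean at least $\mu_j^*-52\tau_j-2\chi_{t,j}$. If the best arm of $A_j$ is eliminated, the arm with the largest estimate beats its estimate by more than $26\tau_j$, and survives. So in every case $\mu_{j+1}^*\ge\mu_j^*-2\chi_{t,j}$. It follows that an arm chosen from $A_\ell$ has instantaneous regret at most
\[
104\,\tau_\ell+2\sum_{j<\ell}\chi_{t,j}.
\]
This also holds for $\ell=0$, and for $\ell=L+1$ with $\tau_{L+1}=\tau_L/2$.

For $\ell\le L$, the arm is chosen from $A_\ell$ only in rounds stored at level $\ell$ or carrying a level-$\ell$ label. By Step~1 and Lemma~\ref{freedman}, except with probability $e^{-\Lambda}$, there are at most $Kn_\ell+2Kn_\ell+\Lambda\le2\tau_LT/\tau_\ell$ such rounds. With \eqref{eq:chi},
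\[
R(T)\le52\,\tau_LT+(L+1)(208+3232)\,\tau_LT .
\]
Since $\tau_L^2\ge\tau_L^q\ge1/T$, we have $L+1\le\min\{\Lambda,T\}$. The total failure probability is at most $T(2KT+2K+2)e^{-\Lambda}\le\delta$. By the maximality of $L$, $\tau_L<2(2dKH\Lambda^2/T)^{1/q}$, so
\begin{equation}\label{eq:final}
R(T)\le C\Lambda^2(dKH)^{1/q}T^{1/p}.
\end{equation}
Substituting $H^{1/q}=h$ or $H^{1/q}=h^{1-2/q}$ proves the two parts. \qed

\subsection{Proof of Theorem~\ref{lower}}

Let $\lambda=20\log(2dK)$ and $\gamma=10^{-3}$. Let $U_t,U'_t$ be independent uniform variables on $[0,1]$. Each construction has a scale $\Delta$ with $\Delta T$ at most the rate being proved, so $\Delta\le1/\sqrt d$. Call round $t$ a \emph{probe} if $U_t\le\Delta^q$.

\step{1}{Orthogonal contexts}
Let $\Delta^q=dK/(4T)$, and draw the contexts uniformly from the basis vectors $\mathbf e_1,\dots,\mathbf e_d$. Give context $j$ a good arm $\sigma_j$, with $\sigma$ uniform on $\mathcal A^d$. The good arm pays $\Delta^{1-q}$ in probes, and all other rewards are zero. Both assumptions hold, with $\theta_a=\Delta\sum_{j:\sigma_j=a}\mathbf e_j$.

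Fix $t$, $j$ and the other coordinates of $\sigma$. The run with $\sigma_j=a$ agrees with the run in which context $j$ never pays, until $a$ is pulled at context $j$ in a probe. Summing over $a$ gives
\[
\sum_a\PP(a_t=a\mid x_t=\mathbf e_j,\ \sigma_j=a)\le1+T\Delta^q/d=1+K/4 .
\]
The good arm is thus pulled with probability at most $3/4$. For some $\sigma$,
\begin{equation}\label{eq:basic}
\E R(T)\ge\Delta T/4\ge\tfrac18(dK)^{1/q}T^{1/p}.
\end{equation}

\step{2}{Nearly orthogonal iid contexts}
For part 2, let $h=\min\{K^{1/q},\sqrt d/(2\lambda)\}$. If $h<200$, then \eqref{eq:basic} suffices. Otherwise set
\[
s=\Big\lfloor\frac d{2\lambda^2h^2}\Big\rfloor\ge2,\qquad N=sK,\qquad\Delta^q=\frac{\gamma Nh^q}{T},\qquad\beta=\frac\Delta h .
\]
Since $s\ge d/(4\lambda^2h^2)$, we have $\sqrt\gamma\,\Ro/(2\lambda)\le\Delta T\le\Ro$. Also $K\ge200^2$ and $T\ge T\Delta^q\ge40N$.

Draw $z_1,\dots,z_N$ independently and uniformly from the unit sphere, and $\sigma$ uniformly from $\mathcal A^N$. Put $\theta_a=\frac\Delta2\sum_{i:\sigma_i=a}z_i$. Then
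\[
z_j^\top\theta_a=\tfrac12\big(\Delta\mathbf 1\{\sigma_j=a\}+\nu_{j,a}\big),\qquad
\nu_{j,a}=\Delta\sum_{i\ne j:\,\sigma_i=a}z_i^\top z_j .
\]
Call $\sigma$ \emph{valid} if each arm is good for at most $s\lambda$ contexts and all $|\nu_{j,a}|\le\beta$. By Lemma~\ref{freedman}, a given arm is good for more than $2s+\lambda\le s\lambda$ contexts with probability at most $e^{-\lambda}$. Given $z_j$, the variables $z_i^\top z_j$ are independent, centered and sub-Gaussian with variance proxy $1/d$. So when the count bound holds,
\[
\PP(|\nu_{j,a}|>\beta\mid\sigma)\le2\exp\big(-d/(2h^2s\lambda)\big)\le2e^{-\lambda}.
\]
Since $(K+2NK)e^{-\lambda}\le0.01$, we can fix distinct $z_1,\dots,z_N$ for which $\sigma$ is valid with probability at least $0.99$. For valid $\sigma$,
\[
\|\theta_a\|_2^2=\frac\Delta2\sum_{j:\sigma_j=a}z_j^\top\theta_a\le\Delta^2s\lambda\le1.
\]

Draw the contexts iid uniformly from $\{z_j\}$. When $x_t=z_j$, let
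\[
r_t(a)=\tfrac12\Delta^{1-q}\mathbf 1\{\sigma_j=a,\ U_t\le\Delta^q\}
+\tfrac12\sign(\nu_{j,a})\,\beta^{1-q}\mathbf 1\{U'_t\le|\nu_{j,a}|\beta^{q-1}\}.
\]
For valid $\sigma$ the mean is $z_j^\top\theta_a$, and each term has $L^p$ norm at most $1/2$. Both assumptions hold, and every pull of an arm other than the good one costs at least $(\Delta-2\beta)/2\ge\Delta/3$.

\step{3}{Most good arms stay hidden}
Call round $t$ a \emph{leak} if $U'_t\le\beta^q$. The first reward term vanishes outside probes and, for valid $\sigma$, the second vanishes outside leaks. The expected numbers of probes and leaks are at most $\gamma NK$ and $\gamma N$. With probability at least $0.8$, there are at most $NK/100$ probes and at most $N/100$ leaks. Fix the contexts, the learner's coins and $U,U'$ on this event. They are independent of $\sigma$.

Form a list of pairs $(j,a)$. First list the pairs played in probes, in time order. Then append, in a fixed order, all pairs played more than $100T/(NK)$ times. The list has length at most $m=\lfloor NK/50\rfloor$. Say that context $j$ is \emph{found} if $(j,\sigma_j)$ is listed, and let $F=\lceil N/4\rceil$. A valid $\sigma$ with at least $F$ found contexts is determined by:
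\begin{enumerate}
\item the value of the second reward term in each leak, which has three possibilities;
\item the first $F$ positions of the list at which a new context is found;
\item the values of $\sigma$ on the other $N-F$ contexts, in increasing order of $j$.
\end{enumerate}
Indeed, up to the last position in item 2, a listed pair is good exactly when it occupies one of those positions or repeats an earlier pair that does. Items 1 and 2 therefore let us replay the learner up to that position, which recovers $F$ contexts and their good arms. Item 3 supplies the rest. The probability that $\sigma$ is valid and at least $F$ contexts are found is thus at most
\[
3^{N/100}\binom mF K^{-F}\le3^{N/100}(4e/50)^{N/4}\le0.01 .
\]

So with probability at least $0.78$, $\sigma$ is valid and fewer than $N/4$ contexts are found. Let $T_j$ count the rounds with context $z_j$. On this event the number of good pulls is at most
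\[
\frac{100T}K+\frac T4+\sum_j(T_j-T/N)_+ .
\]
The last sum has expectation at most $\sqrt{NT}/2\le T/12$. The expected number of other pulls, counted only on this event, is therefore at least $0.78(3/4-100/K)T-T/12\ge T/3$. Some valid $\sigma$ has $\E R(T)\ge\Delta T/9$, which proves part 2.

\step{4}{An adaptive environment}
For part 1, let $h=\min\{K^{1/(q+2)},\sqrt{d/(2\lambda)}\}$. If $h<200$, then \eqref{eq:basic} again suffices. Otherwise set
\[
k=\lceil\lambda h^2\rceil\le d,\qquad G=\lfloor d/k\rfloor,\qquad\Delta^q=\frac{\gamma GKh^{q+2}}T,\qquad\beta=\frac\Delta h .
\]
Since $G\ge d/(4\lambda h^2)$, we have $\sqrt\gamma\,\Ra/(3\lambda)\le\Delta T\le\Ra$. Also $K\ge200^4$ and $T\ge T\Delta^q\ge GK$.

Take $G$ disjoint groups of $k$ coordinates and use them one after another. Each group is used for $\lfloor K/4\rfloor$ blocks of $n=\lfloor T/(G\lfloor K/4\rfloor)\rfloor$ rounds. The blocks cover at least $T/2$ rounds, and the remaining rounds have context and rewards zero. Note that $n\Delta^q\le5\gamma h^{q+2}\le K/200$.

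We first describe an ideal process that ignores the norm and moment constraints. On each group let $\theta_a=\Delta v_a/(2\sqrt k)$, where the $v_a\sim\mathcal N(0,I_k)$ are independent across arms and groups. Any other coordinates of $\theta_a$ are zero. Each block has a hidden arm $J$, and an arm is \emph{unused} if it has not yet been hidden in the current group. Now call round $t$ a \emph{leak} if $U_t\le\beta^q$. For an unused arm $a$, let $\Pi_a$ project onto the span of the contexts of this group at which $a$ was pulled in a leak.

At the start of a block, draw $J$ uniformly from the $\lceil K/2\rceil$ unused arms whose $\Pi_a$ have the smallest rank, breaking ties by index. With a fresh $g\sim\mathcal N(0,I_k)$, put
\[
z=(I-\Pi_J)v_J+\Pi_Jg .
\]
Throughout the block the context is $z/(2\sqrt k)$ on the current group and zero elsewhere, so $\mu_t(a)=\Delta z^\top v_a/(4k)$. The rewards are
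\[
r_t(a)=\mu_t(a)\,u_a^{-q}\,\mathbf 1\{U_t\le u_a^q\},\qquad u_J=\Delta,\quad u_a=\beta\ \text{ for }a\ne J.
\]
They have the correct means, and their $p$-th moments are $(|\mu_t(a)|/u_a)^p$. Almost surely, an unused arm pays a nonzero reward exactly in leaks, so the environment can compute $\Pi_a$ from the observed history.

\step{5}{The hidden arm is rarely pulled}
At the start of a block, condition on all earlier rounds and coins, the earlier hidden arms and their vectors, and the vectors of earlier groups. The vectors of the unused arms have been accessed only through exact inner products with directions determined by what was already revealed. Here we regard $v_J$ as revealed as soon as $J$ is drawn. By induction on these accesses, each $\Pi_av_a$ is known, and the vectors $(I-\Pi_a)v_a$ of the unused arms are independent standard Gaussians on the ranges of $I-\Pi_a$.

Consequently, given $J=j$, the vector $z$ is $\mathcal N(0,I_k)$ and independent of $(v_a)_{a\ne j}$. Consider a reference block in which $z$ is an independent standard Gaussian and $u_a=\beta$ for every arm. The block with $J=j$ can be coupled to agree with it until arm $j$ is pulled in a probe. Summing over $j$ as in Step~1, in every round of the block,
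\[
\PP(a_t=J)\le\frac{1+n\Delta^q}{K/2}\le0.02 .
\]

It remains to check the gaps and the constraints. Let $\mathcal E$ be the event that, in every group and block:
\begin{enumerate}
\item the group has at most $Kk/8$ leaks;
\item $\|z\|_2\le2\sqrt k$, and $\|v_a\|_2\le2\sqrt k$ for all $a$;
\item $|z^\top v_a|\le\sqrt\lambda\|v_a\|_2$ for all $a\ne J$, and $|g^\top\Pi_Jv_J|\le\sqrt\lambda\|v_J\|_2$;
\item if $\Pi_J$ has rank at most $k/2$, then $\|(I-\Pi_J)v_J\|_2^2\ge k/4$.
\end{enumerate}
A group has at most $\gamma Kh^2\le\gamma Kk$ leaks in expectation. By Lemma~\ref{freedman}, Gaussian tails and chi-square tails (recall $k\ge200^2\lambda$), each of these inequalities fails with probability at most $2e^{-\lambda/2}$. There are at most $dK^2$ of them, so $\PP(\mathcal E)\ge0.99$.

On $\mathcal E$, fewer than $K/4$ unused arms have rank above $k/2$, and fewer than $K/4$ arms are used before any block. Hence $\Pi_J$ always has rank at most $k/2$. Since $\sqrt{\lambda/k}\le1/h$, it follows that
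\[
|\mu_t(a)|\le\beta/2\ \text{ for }a\ne J,\qquad\Delta/16-\beta/2\le\mu_t(J)\le\Delta,
\]
and that $\|x_t\|_2\le1$ and $\|\theta_a\|_2\le\Delta\sqrt G\le1$. Every arm other than $J$ has gap at least $\Delta/20$.

The actual environment follows the ideal process, with two exceptions. If some $\|\theta_a\|_2>1$, it sets all parameters, contexts and rewards to zero. If a block would violate $\|x_t\|_2\le1$ or $|\mu_t(a)|\le u_a$, it presents zero contexts and rewards from then on. It always satisfies both assumptions, and it agrees with the ideal process on $\mathcal E$. Its expected regret, averaged over the parameters, is at least $0.97\cdot(T/2)\cdot\Delta/20$. Some fixed choice of the parameters attains this value, which proves part 1. \qed

\subsection{Proof of Theorem~\ref{fast}}

The proof of \eqref{eq:final} used only that $1\le h\le8\sqrt{d\Lambda}$, and that $\rho=0$ or $K=Hh^2$. It therefore covers the first variant in both settings.

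For the pooled variant, fix a level. Step~1 of the proof of Theorem~\ref{upper} still bounds by $n$ the number of rounds that an arm stores because of a large width. By Lemma~\ref{freedman}, each arm has at most $3n$ balancing observations, except with total probability $Ke^{-\Lambda}$. The choice of balancing rounds does not depend on the rewards of their own level, so \eqref{eq:initial} holds with the same proof.

Write $b_t=\tilde x_t^\top V^{-1}S$. Summing Lemma~\ref{rankone} over the stored rounds of one arm, and using $\|\tilde x_s\|_{V^{-1}}\le1$, gives
\[
\tfrac12\sum_s(\zeta_s-b_s)^2\le\sum_s\zeta_s^2\le4n\beta^2,\qquad\text{so}\qquad\sum_sb_s^2\le24n\beta^2 .
\]
At a live pair, \eqref{eq:initial} gives $(e_t(a)-13\tau)_+\le(|b_t|-9\tau)_+\le b_t^2/(36\tau)$. Let $Y_t\in[0,2]$ equal $(e_t(a_t)-13\tau)_+$ if round $t$ is a balancing observation at this level, and zero otherwise. Then $\sum_tY_t\le Kn\beta^2/\tau$ and $\E[Y_t\mid\F_{t-1}]=\pi\chi_t$. Lemma~\ref{freedman}, applied to $-Y_t$ with $u=4$, gives $\pi\sum_t\chi_t\le2\sum_tY_t+8\Lambda$, except with probability $e^{-\Lambda}$. Since $n=\pi T$, $K\beta^2=\tau_L^2$ and $\tau_L^2T\ge2K\Lambda^2$,
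\[
\sum_t\chi_t\le\frac{2\tau_L^2T}\tau+\frac{16K\Lambda}{\tau_L}\le3\,\tau_LT .
\]
This replaces \eqref{eq:chi}, and Step~5 of the proof of Theorem~\ref{upper} yields \eqref{eq:final} with $H^{1/q}=K^{1/2-1/q}$. \qed

\end{document}
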